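# Error Variables in Algebraic Models of Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Simon represented every discrete Bayesian belief network by equations with one error variable per node, and left the continuous case open. With unrestricted functions the extension is classical. We show that it fails for algebraic equations that preserve the graph and reproduce the distribution exactly. A node with $n$ parents can require $n+1$ real error variables, whatever their joint distribution. The bound is tight for smooth, strictly positive conditional densities on a closed cube: each is generated by one polynomial equation with $n+1$ errors, which may be mutually dependent. For a generic density of this kind, fewer errors do not suffice even if exponentials, logarithms, and branching are allowed. In the worst case, a network of such densities needs exactly one error per node and one more per arc.

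## 1 INTRODUCTION

A Bayesian belief network (BBN) describes a system by conditional distributions, whereas a structural equations model describes it by deterministic laws and unobserved errors. Druzdzel and Simon (1993) based their causal reading of BBNs on a translation from the first description to the second. Their equations have the form $f(x_1,\dots,x_n,y,\mathcal E)=0$, with $f$ an algebraic function and $\mathcal E$ an error variable. For a discrete network they construct one equation per node, involving the node, its parents, and a single error. They expected the result to carry over to continuous variables, but did not prove this.

The answer depends on what may count as an equation. If every measurable function is admitted, one can write $F(y\mid x)=\mathcal E$, where $F$ is the conditional distribution function and $\mathcal E$ is uniform (Rosenblatt, 1952; for general kernels see Kallenberg, 2002). This is the form in which the theorem is used today. It places the entire conditional distribution inside the equation, which need not be given by any finite formula. We ask what happens when the equation has to be a finite formula, while the distribution of its errors remains completely free.

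Related questions have been studied in two fields. In simulation, one seeks formulas that turn a few uniform variables into a sample from a parametric family (Devroye, 1996). Greaves (2026) recently found such formulas, built from elementary operations, for the gamma and beta families among others. There the error distribution is fixed in advance. A lower bound in our setting must hold against every error distribution, including singular ones. In econometrics, linear equations with random coefficients are analyzed through the Radon transform (Beran, Feuerverger, & Hall, 1996; Hoderlein, Klemelä, & Mammen, 2010; Gaillac & Gautier, 2021). That work assumes the equation and asks whether the error distribution can be recovered. We know of no earlier determination of the number of errors that an exact algebraic representation needs.

We find that a node with $n$ parents can need $n+1$ errors. With fewer, its density must satisfy a linear differential equation with polynomial coefficients. This already excludes one error for a two-node network with additive Gaussian noise, and a quantitative version excludes it for the beta family. Conversely, $n+1$ errors suffice for every smooth positive density on a closed cube. For generic densities in that class, the usual transcendental functions bring no saving.

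Section 2 defines representations and states the one result from o-minimal geometry that we need beyond cell decomposition. Section 3 proves the lower bound, the matching construction, and the extension to transcendental formulas, and then applies them to whole networks.

## 2 EQUATIONS FOR CONTINUOUS NODES

Let $y$ be a node whose parents $x=(x_1,\dots,x_n)$ range over a box $X\subseteq\mathbb R^n$. Let $p(x,y)$ be the conditional density of $y$ given $x$. Throughout, we write

$$m=n+1,\qquad z=(x,y),\qquad J=[-1,1],\qquad I=(0,1).$$

### 2.1 ALGEBRAIC REPRESENTATIONS

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is.

**Definition 1 (representation)** *A representation of $p$ with $d$ errors consists of a measurable function $g:X\times\mathbb R^d\to\mathbb R$ and a probability measure $\mu$ on $\mathbb R^d$ such that, for $\mathcal E\sim\mu$ and almost every $x$, the variable $g(x,\mathcal E)$ has density $p(x,\cdot)$. The representation is algebraic if $g$ is semialgebraic.*

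This is a generous reading of "algebraic." By the Tarski–Seidenberg theorem, it covers every finite system of polynomial equations and inequalities that determines $y$ from $x$ and the errors, with any number of auxiliary unknowns. It includes radicals, case distinctions, and the threshold rules that Druzdzel and Simon use for discrete nodes. Nothing is assumed about $\mu$.

**Example:** A Gaussian node with mean $x_1$ and variance $x_2>0$ has the algebraic representation $y=x_1+\sqrt{x_2}\,\mathcal E$. Its density is transcendental, but the error distribution absorbs the transcendence. □

**Definition 2 (regular density)** *A conditional density on $J^n\times J$ is regular if it is strictly positive and is the restriction of a $C^\infty$ function on a neighborhood of this closed cube. The set of regular densities, with the $C^\infty$ topology, is denoted by $\mathcal P_n$.*

The set $\mathcal P_n$ is open in a closed affine subspace of a Fréchet space, so it is a Baire space. A property is *generic* if it holds outside a countable union of nowhere dense sets.

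### 2.2 TAME FORMULAS

An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it is a finite union of points and intervals. Definable sets in such a structure have finite cell decompositions (van den Dries, 1998). There is an o-minimal structure that defines $\exp$, $\log$, $\arctan$, the Gaussian distribution function, and the sine on bounded intervals (van den Dries & Miller, 1994; Speissegger, 1999).

By a *tame formula* we mean a finite definition, explicit or implicit, that uses these functions, arithmetic, comparisons, and arbitrary real constants. All semialgebraic functions are tame. So are finite feedforward neural networks with ReLU, logistic, or hyperbolic tangent units.

A *basic cell* is a product of copies of $I$ and $\{0\}$. A continuous map $\psi=(\psi_1,\dots,\psi_\ell)$ on a basic cell in $\mathbb R^\ell$ is *cellular* if each $\psi_i$ depends only on the first $i$ coordinates and is strictly increasing in the $i$-th. The first $i$ coordinates of $\psi(u)$ then determine the first $i$ coordinates of $u$. We use the following version of the Yomdin–Gromov lemma, in Section 3.3 only.

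**Parametrization theorem (Binyamini & Novikov, 2020)** *Let $S\subseteq I^\ell$ and a bounded map $G:S\to\mathbb R^q$ be definable in an o-minimal expansion of the real field, and let $r\ge1$. Then $S$ is the union of the images of finitely many definable cellular maps $\psi$ such that $\psi$ and $G\circ\psi$ are of class $C^r$, with bounded derivatives up to order $r$.*

## 3 THE NUMBER OF ERROR VARIABLES

We first show that a shortage of errors forces differential relations on the density (Theorem 1). Next we construct a polynomial equation with $n+1$ errors for every regular density (Theorem 2). We then show that, generically, no tame formula does better (Theorem 3). The count for networks follows (Theorem 4).

### 3.1 A LOWER BOUND

Let $\mathcal D_N$ be the real span of the operators $z^\beta\partial_z^\alpha$ with $|\alpha|+|\beta|\le N$. Its dimension is $\binom{N+2m}{2m}$, which has order $N^{2m}$.

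**Theorem 1 (differential constraints)** *Suppose that $p$ has an algebraic representation with $d$ errors and is smooth on a nonempty open set $\Omega\subseteq X\times\mathbb R$. Then*

$$\dim\{(Lp)|_\Omega: L\in\mathcal D_N\}=O(N^{m+d}).\tag{1}$$

*In particular, if $d\le n$, some nonzero linear differential operator with polynomial coefficients annihilates $p$ on $\Omega$.*

The proof uses Bernstein's (1972) method of complex powers and the dimension count by which Lipshitz (1988) and Zeilberger (1990) eliminate variables. Differential equations for indicators of semialgebraic sets are well known (see Oaku, 2013). Since $\mu$ is arbitrary, we need operators that do not involve the errors and that work for every error value.

**Proof:** Let $u(e,z)$ be the indicator of the semialgebraic set $\{x\in X,\ g(x,e)\le y\}$. Its value is determined by the signs of finitely many polynomials $P_j(e,z)$. For each $e$, let $T(e)$ be the set of $j$ for which $P_j(e,\cdot)$ is not identically zero.

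Fix one of the finitely many sets $T$ that occur, and put $P=\prod_{j\in T}P_j^2$. Whenever $T(e)=T$, the polynomial $P(e,\cdot)$ is nonzero and nonnegative, and $u(e,\cdot)$ is locally constant outside its zero set.

Let $D=\deg P$. Repeated differentiation gives $\partial_z^\alpha P^\lambda=P^{\lambda-|\alpha|}q_\alpha$ where $P>0$. Here $q_\alpha$ is a polynomial in $(\lambda,e,z)$ of degree at most $D|\alpha|$ in $(e,z)$. Hence, for $L\in\mathcal D_N$,

$$LP^\lambda=P^{\lambda-N}Q_L,$$

where the polynomial $Q_L$ has degree at most $(D+1)N$ in $(e,z)$.

In monomial bases, the linear map $L\mapsto Q_L$ is a matrix $M(\lambda)$ over $\mathbb R[\lambda]$ with $\rho=O(N^{m+d})$ rows. Column reduction over this Euclidean ring gives a square polynomial matrix $V(\lambda)$, with nonzero constant determinant, such that at most $\rho$ columns of $M(\lambda)V(\lambda)$ are nonzero. The columns of $V$ corresponding to the zero columns give at least $\dim\mathcal D_N-\rho$ operators $L_i(\lambda)$. They depend polynomially on $\lambda$ and satisfy

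$$L_i(\lambda)P^\lambda=0\quad\text{where }P>0.$$

The operators $L_i(0)$ are linearly independent, because $V(0)$ is invertible.

Fix $e$ with $T(e)=T$, and first let $\lambda>N$ be real. For $|\alpha|\le N$, extend $uP^{\lambda-|\alpha|}q_\alpha$ by zero on the zero set of $P$. These functions are continuous. For $|\alpha|<N$ they vanish to order greater than one at every zero of $P$. Thus $uP^\lambda$ is of class $C^N$ in $z$, these functions are its derivatives, and $L_i(\lambda)(uP^\lambda)=0$ everywhere. Writing $L^*$ for the formal transpose, we obtain

$$\int u(e,z)\,P(e,z)^\lambda\,\bigl(L_i(\lambda)^*\varphi\bigr)(z)\,dz=0
\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^m).$$

The left side is holomorphic for $\operatorname{Re}\lambda>0$, so it vanishes throughout that half-plane. As $\lambda\downarrow0$, the factor $P^\lambda$ tends to $1$ almost everywhere and stays bounded on the support of $\varphi$. Therefore $L_i(0)u(e,\cdot)=0$ in the sense of distributions.

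Now intersect the spans of the $L_i(0)$ over all sets $T$ that occur. This gives a subspace $\mathcal K_N\subseteq\mathcal D_N$, of codimension $O(N^{m+d})$, that annihilates $u(e,\cdot)$ for every $e$. By Fubini's theorem it also annihilates

$$F(z)=\int u(e,z)\,d\mu(e).$$

On $\Omega$ we have $\partial_yF=p$ as distributions. Since $Lp=(L\partial_y)F$ and $L\partial_y\in\mathcal D_{N+1}$, the dimension in (1) is at most the codimension of $\mathcal K_{N+1}$. This proves (1).

If $d\le n$, then $m+d<2m$. The map $L\mapsto(Lp)|_\Omega$ therefore has a nonzero kernel on $\mathcal D_N$ for large $N$. □

The first two examples use the standard fact that the functions $\exp q(z)$, for distinct polynomials $q$ without constant term, are linearly independent over $\mathbb R[z]$.

**Example (a regular density):** Put $v_i=\exp(x_i)$ for $i\le n$ and $v_m=\exp(y^2)$. These functions are algebraically independent over $\mathbb R(z)$. Define

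$$p_n^*(x,y)=\tfrac12(1+yG),\qquad G=\exp(v_1+\dots+v_m-3m).\tag{2}$$

On $J^m$ we have $0<G<1$, and $yG$ is odd in $y$. So $p_n^*$ is a regular density.

Let $L=\sum c_\alpha(z)\partial^\alpha$ be a nonzero operator of order $k$ with polynomial coefficients. Differentiating a polynomial in $v$ over $\mathbb R[z]$ does not raise its degree in $v$. Hence $L(yG)/G$ is a polynomial in $v$ whose part of degree $k$ is

$$y\sum_{|\alpha|=k}c_\alpha(z)(2y)^{\alpha_m}v^\alpha\neq0.$$

Thus no such operator annihilates $yG$. If $Lp_n^*=0$, then $L(yG)=-L1$ is a polynomial, and the nonzero operator $\partial_y^jL$ annihilates $yG$ for large $j$. This is impossible, so every algebraic representation of $p_n^*$ has at least $n+1$ errors. □

**Example (additive Gaussian noise):** For $n\ge1$, let $y$ be Gaussian with variance one and mean

$$s=v_0+v_1+\dots+v_n,\qquad v_0=\exp(\sqrt2\,x_1),\quad v_i=\exp(x_i).$$

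The $v_i$ are again algebraically independent over $\mathbb R(z)$. Put $\ell_1=v_1+\sqrt2\,v_0$ and $\ell_i=v_i$ for $i\ge2$. Then

$$\partial_yp=(s-y)p,\qquad \partial_{x_i}p=-(s-y)\ell_i\,p.$$

So $\partial^\alpha p/p$ is a polynomial in $v$ over $\mathbb R[y]$, with leading form $\pm s^{|\alpha|}\ell_1^{\alpha_1}\cdots\ell_n^{\alpha_n}$.

The linear forms $s,\ell_1,\dots,\ell_n$ are independent, and distinct $\alpha$ give distinct monomials in them. Therefore no nonzero operator with polynomial coefficients annihilates $p$. Any algebraic representation needs at least $n+1$ errors, although one error suffices when $\exp$ is allowed. For $n=1$ this is a network with two nodes. □

**Example (the beta family):** Let $p=y^{x_1-1}(1-y)^{x_2-1}/B(x_1,x_2)$ for $x_1,x_2>0$ and $y\in I$. For fixed $x$, the quotient $\partial_{x_1}^i\partial_{x_2}^jp/p$ is a polynomial in $\log y$ and $\log(1-y)$, with leading form $(\log y)^i(\log(1-y))^j$.

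The two logarithms are algebraically independent over $\mathbb R(y)$. Indeed, continuation around $0$ and $1$ shifts them independently by multiples of $2\pi\sqrt{-1}$, and a polynomial that vanishes at all these shifts is zero.

Take a nonzero $L\in\mathcal D_N$ that contains no $\partial_y$. Fix $x$ so that one of its top-order coefficients is a nonzero polynomial in $y$. The independence of the logarithms then shows that $Lp\ne0$. The operators without $\partial_y$ form a space of dimension $\binom{N+5}{5}$, so (1) gives $5\le3+d$. The beta family thus has no algebraic representation with a single error, of any distribution. □

### 3.2 A MATCHING CONSTRUCTION

**Theorem 2 (polynomial representability)** *For every $p\in\mathcal P_n$ there are a polynomial $W(x,y)$ and a random vector $(\mathcal E_0,\dots,\mathcal E_n)$ with the following property. For every $x\in J^n$ and all values of the errors, the equation*

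$$W(x,y)=(\mathcal E_0+\mathcal E_1x_1+\dots+\mathcal E_nx_n)\,\bigl(1-W(x,y)^2\bigr)^2\tag{3}$$

*has exactly one solution $y\in J$. For every $x\in J^n$, this solution has density $p(x,\cdot)$.*

We choose $W$ so that (3) is nearly correct for a fixed heavy-tailed error distribution, and then remove the discrepancy by perturbing that distribution. The perturbation comes from the Fourier slice identity, as in the work on random coefficients cited above. The difficulty is to keep the perturbed density positive, and the following lemma supplies the required decay.

Write $\langle t\rangle=(1+|t|^2)^{1/2}$ for scalars and vectors, and $e=(e_0,e')\in\mathbb R\times\mathbb R^n$.

**Lemma 1 (correction)** *Let $r=2m+3$. Suppose that $H\in C^\infty(\mathbb R^n\times\mathbb R)$ is real, vanishes for $x\notin[-2,2]^n$, and satisfies*

$$|\partial_x^\alpha\partial_t^kH(x,t)|\le\delta\langle t\rangle^{-1/2-k}\qquad(|\alpha|+k\le r).\tag{4}$$

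*Then there is a real function $\sigma$ on $\mathbb R^m$ such that $\int\sigma=0$,*

$$|\sigma(e)|\le C\delta\langle e\rangle^{-m-1/2},\qquad\text{and}\qquad
\int_{e_0+e'\cdot x\le t}\sigma(e)\,de=H(x,t)\ \text{ for all }x,t.$$

*The constant $C$ depends only on $n$.*

**Proof:** We may take $\delta=1$. Let

$$h(x,\eta)=\int\exp(-i\eta t)\,\partial_tH(x,t)\,dt.$$

Suppose that $\eta\ne0$ and $|\alpha|+k\le m+1$. Substitute $t=s/|\eta|$ and differentiate under the integral, as (4) permits. This shows that $\partial_x^\alpha(\eta\partial_\eta)^kh$ is the Fourier transform of $\partial_tG$, where $G=\partial_x^\alpha(-t\partial_t)^kH$.

By (4), $|\partial_t^jG|\le C\langle t\rangle^{-1/2-j}$ for $j\le m+2$. In particular $\int\partial_tG\,dt=0$, so the transform is bounded by

$$C\int\min(2,|\eta t|)\,|t|^{-3/2}\,dt=C'|\eta|^{1/2}.$$

Integrating by parts $m+1$ times also bounds it by $C|\eta|^{-m-1}$. Thus

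$$|\partial_x^\alpha(\eta\partial_\eta)^kh(x,\eta)|\le C\min\bigl(|\eta|^{1/2},|\eta|^{-m-1}\bigr).\tag{5}$$

For $\xi\in\mathbb R^n$, define $S(\eta,\xi)=h(\xi/\eta,\eta)$ when $\eta\neq0$, and $S(0,\xi)=0$. This function is supported in the cone $|\xi|_\infty\le2|\eta|$. By (5) it is continuous and integrable. Let $\sigma$ be its inverse Fourier transform, which is real because $S(-\eta,-\xi)=\overline{S(\eta,\xi)}$.

Use a smooth dyadic partition of unity in $\eta$ to write $S=\sum_{j\in\mathbb Z}S_j$, with $S_j$ supported where $2^{j-1}\le|\eta|\le2^{j+1}$. The support of $S_j$ has volume $O(2^{jm})$. The derivatives $\partial_{\xi_i}$ and $\partial_\eta$ of $S$ act on $h$ as $\eta^{-1}\partial_{x_i}$ and $\eta^{-1}(\eta\partial_\eta-x\cdot\partial_x)$. By (5), the derivatives of $S_j$ of order $k\le m+1$ are therefore $O(2^{-jk}b_j)$, where

$$b_j=\min(2^{j/2},2^{-j(m+1)}).$$

Estimating the inverse transform of each $S_j$ directly, or after $m+1$ integrations by parts, gives

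$$|\sigma(e)|\le C\sum_{j\in\mathbb Z}2^{jm}b_j\min\bigl(1,(2^j|e|)^{-m-1}\bigr).$$

The sum is bounded, since $\sum_j2^{jm}b_j<\infty$. It is also $O(|e|^{-m-1/2})$: use $b_j\le2^{j/2}$ and split it into two geometric series at $2^j=1/|e|$. This proves the decay estimate.

It follows that $\sigma$ is integrable and that $\hat\sigma=S$ everywhere. In particular $\int\sigma=S(0,0)=0$. The image of $\sigma(e)\,de$ under $e\mapsto e_0+e'\cdot x$ has Fourier transform $S(\eta,\eta x)=h(x,\eta)$, so it equals $\partial_tH(x,t)\,dt$. Integration from $-\infty$ to $t$ completes the proof. □

**Proof of Theorem 2:** Let $\mu_0$ have density proportional to $\langle e\rangle^{-m-1/2}$ on $\mathbb R^m$. It is rotation invariant, and its one-dimensional marginals have density $c\langle t\rangle^{-3/2}$. Under $\mu_0$, the variable $t=\mathcal E_0+\mathcal E'\cdot x$ therefore has density $c\langle x\rangle^{-1}\langle t/\langle x\rangle\rangle^{-3/2}$.

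The function

$$R(w)=\frac{w}{(1-w^2)^2},\qquad R'(w)=\frac{1+3w^2}{(1-w^2)^3},$$

is an increasing bijection from $(-1,1)$ onto $\mathbb R$. The variable $w=R^{-1}(t)$ has density

$$c\,\langle x\rangle^{-1}(1+3w^2)\Bigl((1-w^2)^4+w^2/\langle x\rangle^2\Bigr)^{-3/4}.$$

This is smooth and positive on the *closed* interval $J$. Denote its distribution function by $\Phi(x,w)$.

Extend $p$ to a smooth positive conditional density on $K\times J$, where $K\subset(-2,2)^n$ is a closed cube with $J^n$ in its interior. Any smooth extension will do, after we take $K$ small enough and normalize in $y$. Let $F(x,y)$ be the distribution function of the extension, and define $W_0$ by

$$\Phi(x,W_0(x,y))=F(x,y).$$

Then $W_0$ is smooth on $K\times J$, with $\partial_yW_0>0$ and $W_0(x,\pm1)=\pm1$. Consequently $W_0=y+(1-y^2)Z_0$ for a smooth function $Z_0$.

Approximate $Z_0$ by a polynomial $Z$ in $C^{r+1}(K\times J)$, where $r=2m+3$, and set

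$$W=y+(1-y^2)Z.$$

If the approximation is close enough, then $\partial_yW>0$, so $W(x,\cdot)$ is a diffeomorphism of $J$. Call its inverse $Y(x,\cdot)$, and put

$$\Delta(x,w)=F(x,Y(x,w))-\Phi(x,w).$$

This function vanishes at $w=\pm1$. By the chain rule and the formulas for derivatives of an inverse, $\varepsilon=\|\Delta\|_{C^{r+1}}$ tends to zero as $Z$ tends to $Z_0$.

Fix a smooth cutoff $\chi$, equal to one on $J^n$ and supported in the interior of $K$. We check (4) for

$$H(x,t)=\chi(x)\,\Delta(x,R^{-1}(t)).$$

Under $t=R(w)$, the operator $\langle t\rangle\partial_t$ becomes $\kappa(w)\partial_w$, where

$$\kappa(w)=\frac{(1-w^2)\sqrt{(1-w^2)^4+w^2}}{1+3w^2}.$$

The coefficient $\kappa$ is smooth on $J$ and vanishes at both endpoints. For $|\alpha|+k\le r$, the function $\partial_x^\alpha(\kappa\partial_w)^k(\chi\Delta)$ therefore vanishes at $w=\pm1$ and has $C^1$ norm $O(\varepsilon)$. Its absolute value is at most

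$$C\varepsilon(1-w^2)\le C'\varepsilon\langle t\rangle^{-1/2}.$$

By induction on $k$, the operator $\langle t\rangle^k\partial_t^k$ is a combination of the operators $(\langle t\rangle\partial_t)^j$, $j\le k$, whose coefficients are polynomials in the bounded function $t/\langle t\rangle$. So (4) holds with $\delta=O(\varepsilon)$, the constant being independent of $Z$.

Take $\sigma$ from Lemma 1. For small $\varepsilon$, $|\sigma|$ is at most half the density of $\mu_0$ at every point. Thus $\mu=\mu_0+\sigma(e)\,de$ is a probability measure.

Let $\mathcal E\sim\mu$ and $x\in J^n$. Then $w=R^{-1}(\mathcal E_0+\mathcal E'\cdot x)$ has distribution function $\Phi+\Delta=F(x,Y(x,\cdot))$. Hence $y=Y(x,w)$ has distribution function $F(x,\cdot)$.

Finally, (3) fails when $W=\pm1$, and for $|W|<1$ it says that $R(W)=\mathcal E_0+\mathcal E'\cdot x$. So this $y$ is its only solution in $J$. □

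### 3.3 TRANSCENDENTAL EQUATIONS

The Gaussian example shows that transcendental functions can save errors for a particular density. For a generic regular density they save none.

**Theorem 3 (generic necessity)** *Let $d\le n$, and let $g(\theta,x,e)$, with $\theta\in\mathbb R^b$ and $e\in\mathbb R^d$, be definable in an o-minimal expansion of the real field. The set of $p\in\mathcal P_n$ represented by $g(\theta,\cdot,\cdot)$ for some $\theta$ and some $\mu$ is nowhere dense. Consequently, for generic $p\in\mathcal P_n$, the least number of errors in a representation by a tame formula is exactly $n+1$.*

The proof compares metric entropies, following the approach of Vitushkin (1954) and of Kolmogorov and Tikhomirov (1959) to superpositions of functions. Our $g$ need not be continuous, so we first move the integration over the parents onto the test function. For a set $S$ of pairs $(c,x)$, write $S_c=\{x:(c,x)\in S\}$.

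**Lemma 2 (elimination)** *Let $r\ge1$, and let $S\subseteq I^\ell\times I^k$ and $G:S\to[0,1]^q$ be definable. There are finitely many definable sets $B_j\subseteq I^\ell$, definable maps $G_j:B_j\to[0,1]^{q_j}$, and bounded linear operators $T_j:C^r([0,1]^q)\to C^r([0,1]^{q_j})$ such that, for all $c\in I^\ell$ and all $\varphi\in C^r([0,1]^q)$,*

$$\int_{S_c}\varphi(G(c,x))\,dx=\sum_{j:\,c\in B_j}(T_j\varphi)(G_j(c)).$$

**Proof:** We use induction on $k$. For $k=0$ the integral is an evaluation, and there is nothing to prove.

For $k\ge1$, apply the parametrization theorem with order $r+2$. Assign each point of $S$ to the first chart whose image contains it. This partitions $S$ into definable pieces, so it suffices to treat one piece $S'$ with its chart

$$\psi(\tau,u)=(\psi'(\tau),\psi''(\tau,u)).$$

Here $\tau$ denotes the first $\ell$ coordinates. The map $\psi'$ is injective. Let $\tau(c)$ be its definable inverse, and note that $S'_c$ is empty for $c$ outside the image of $\psi'$.

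If one of the last $k$ factors of the basic cell is $\{0\}$, all fibers $S'_c$ have measure zero. Otherwise $\psi''(\tau,\cdot)$ is an injective $C^1$ map on $I^k$, with Jacobian $\Lambda=\prod_i\partial\psi_i''/\partial u_i\ge0$. A change of variables gives

$$\int_{S'_c}\varphi(G(c,x))\,dx=\int_{U_c}\varphi\bigl(G\circ\psi(\tau(c),u)\bigr)\,\Lambda(\tau(c),u)\,du,$$

where $U=\{(c,u):\psi(\tau(c),u)\in S'\}$ is definable.

Both $G\circ\psi$ and $\Lambda$ have bounded derivatives up to order $r+1$, so they extend as $C^r$ functions to the closure of the basic cell. Regard them as functions on $[0,1]^{\ell+k}$ that are constant in the coordinates whose factor is $\{0\}$. With $u=(u',u_k)$, the formula

$$(T\varphi)(\tau,u',v)=\int_0^v\varphi\bigl(G\circ\psi(\tau,u',s)\bigr)\,\Lambda(\tau,u',s)\,ds$$

defines a bounded linear operator into $C^r([0,1]^{\ell+k})$.

Decompose $U$ into cells, with $u_k$ as the last coordinate. Cells that are graphs over the other coordinates contribute zero. Every other cell has the form

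$$\{(c,u')\in U',\quad a_-(c,u')<u_k<a_+(c,u')\}$$

and contributes

$$\int_{U'_c}\bigl[(T\varphi)(\tau(c),u',a_+(c,u'))-(T\varphi)(\tau(c),u',a_-(c,u'))\bigr]\,du'.$$

Each of the two terms has the form in the statement, with $k-1$ variables of integration and with $T\varphi$ in place of $\varphi$. The induction hypothesis applies. □

**Proof of Theorem 3:** After semialgebraic changes of $\theta$ and $e$, and affine changes of $x$ and $y$, we may let all coordinates range over $I$. Where $g$ is undefined or lies outside $I$, replace it by $1/2$. No representation is lost. Fix $r\ge1$ and consider the functionals

$$A_{\theta,\mu}(\varphi)=\iint\varphi(x,g(\theta,x,e))\,dx\,d\mu(e)$$

on $C^r([0,1]^m)$, with the dual norm. If $(\theta,\mu)$ represents $p$, then $A_{\theta,\mu}(\varphi)=\int\varphi p\,dz$.

*Covering.* Let $1/\delta$ be a large integer. We claim that all these functionals lie in a union of

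$$\exp\bigl(O(\delta^{-d}\log(1/\delta))\bigr)\ \text{ closed balls of radius }O(\delta^r),\tag{6}$$

where the constants depend only on $g$ and $r$.

Apply Lemma 2 with $c=(\theta,e)$ and $G=(x,g)$. It gives

$$A_{\theta,\mu}(\varphi)=\sum_j\int T_j\varphi\,d\nu_j,$$

where $\nu_j$ is a positive measure of mass at most one, carried by the image of $G_j(\theta,\cdot)$.

Apply the parametrization theorem to $G_j$ with order one. Fixing $\theta$ fixes the first $b$ coordinates of each chart. So the image of $G_j(\theta,\cdot)$ is covered by Lipschitz images of cubes of dimension at most $d$, whose number and Lipschitz constants are bounded independently of $\theta$. This image therefore meets only $O(\delta^{-d})$ cubes of the grid of mesh $\delta$.

On each of these cubes, replace $T_j\varphi$ by its Taylor polynomial of degree $r-1$ at the center. The total error is $O(\delta^r)\|\varphi\|_{C^r}$. The resulting functional is determined by the lists of cubes and by $O(\delta^{-d})$ moments of the measures $\nu_j$, each in $[-1,1]$. Rounding each moment to a multiple of $\delta^{r+d}$ adds an error of the same order. Each cube and each rounded moment has $\delta^{-O(1)}$ possible values. This proves (6).

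*Packing.* Suppose that the closure of the represented densities has an interior point $p_0$. For some integer $s$, the closure then contains every regular density sufficiently close to $p_0$ in the $C^s$ norm. Convergence in $\mathcal P_n$ implies convergence of the functionals in the dual norm, so the closed balls in (6) also cover the functionals of these densities. For a large integer $M$, choose

$$r=m(s+m+2),\qquad\rho=M^{-m},\qquad\delta=M^{-m-1}.$$

Fix a nonzero $\beta\in C_c^\infty(I^m)$ with $\int\beta(x,y)\,dy=0$ for all $x$. Divide the unit cube into $\rho^{-m}=M^{m^2}$ cubes with lower corners $z_i$, and put $\beta_i(z)=\beta((z-z_i)/\rho)$. For large $M$, all the functions

$$p_0+\rho^{s+1}\sum_i\omega_i\beta_i,\qquad\omega_i\in\{0,1\},$$

are regular densities in the given neighborhood of $p_0$.

The test functions $\rho^r\beta_i$ have bounded $C^r$ norms. They show that the functionals of any two of these densities are at distance at least $c\rho^{r+s+m+1}$, for a constant $c>0$. On the other hand, $\delta^r=\rho^{r+s+m+2}$. For large $M$, each ball in (6) thus contains at most one of these functionals. Since $d\le m-1$, we obtain

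$$2^{M^{m^2}}\le\exp\bigl(O(M^{m^2-1}\log M)\bigr),$$

which is false for large $M$. The set of represented densities is therefore nowhere dense.

When the real constants in a tame formula are treated as the parameter $\theta$, only countably many formulas remain. So a generic $p$ has no tame representation with at most $n$ errors. Theorem 2 gives it one with $n+1$. □

### 3.4 WHOLE NETWORKS

An *algebraic model* of a BBN determines each node by a semialgebraic function of its parents and of its own error vector, and reproduces the joint distribution of the network. The error vectors of different nodes are independent. The requirement that each equation involve only a node and its parents is the one on which Druzdzel and Simon's causal interpretation rests. We call a BBN *regular* if all its conditional densities are regular.

**Theorem 4 (errors in a network)** *Consider a directed acyclic graph with $v$ nodes and $a$ arcs. Every regular BBN on this graph has an algebraic model, given by polynomial equations, with $v+a$ real errors in total. The regular BBN on this graph whose conditional densities are given by (2) has no algebraic model with fewer.*

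**Proof:** Apply Theorem 2 at each node and draw the error vectors independently. Solving the equations in a topological order gives the joint distribution of the network. A node with $n_i$ parents uses $n_i+1$ errors, and $\sum_i(n_i+1)=v+a$.

Conversely, take any algebraic model of the network defined by (2). The error vector of a node is independent of the node's parents, and the parents have a positive joint density on their cube. The equation for that node is therefore a representation of $p^*_{n_i}$ in the sense of Definition 1. By the first example after Theorem 1, it has at least $n_i+1$ errors. □

## 4 CONCLUSION

For discrete networks, one error per node is enough to replace probability tables by finite formulas. For regular continuous networks, polynomial equations still suffice, but in the worst case each arc costs one more error. No choice of error distributions avoids this cost. For generic regular densities, no choice of tame formulas avoids it either.

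The lower bounds concern exact representations that preserve the graph. A regular density can be approximated arbitrarily well with one error, by approximating its quantile function with a polynomial. Theorem 3 does not cover the integer part or the sine on the whole line, since neither is definable in an o-minimal structure.

The construction also has limits. It requires regularity, so for the Gaussian and beta examples we have proved lower bounds only. Its errors are independent across equations, but within an equation they may be dependent. We do not know whether $n+1$ mutually independent errors suffice for every regular density.
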